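\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{Thm}{Theorem}
\newtheorem{Lemm}{Lemma}
\newtheorem{Prop}{Property}
\newtheorem{Assump}{Assumption}
\newcommand{\diag}{\mathbf{diag}}
\newcommand{\Tr}{\mathop{\mathrm{Tr}}}
\newcommand{\fix}{\mathop{\mathrm{fix}}}
\newcommand{\Ex}{\mathbf{E}}
\newcommand{\R}{\mathbf{R}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\s}{\mathbf{s}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\dd}{\mathbf{d}}
\newcommand{\h}{\mathbf{h}}
\newcommand{\gf}{\nabla\mathbf{f}}

\title{A SHARP DEGREE THRESHOLD FOR EXTRAPUSH OVER\\ RANDOM REGULAR DIGRAPHS AND RANDOM LIFTS}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this note, we ask whether the algorithms ExtraPush and Normalized ExtraPush of Zeng and Yin \cite{ZY} work on a typical large directed network. For a random $k$-regular digraph (permutation model, $k\ge2$ fixed) with the out-degree weights recommended in \cite{ZY}, the answer changes at \emph{five} out-neighbors. The following holds with probability tending to one. If $k\ge5$, both algorithms solve every smooth convex problem that has a minimizer, at the ergodic rate $O(1/t)$, for all step sizes below a bound that does not depend on the network size. If $k\le4$, then \emph{every} step size gives exponential divergence on a least squares problem with any prescribed condition number above $80$, for almost all data and starting points.

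These results follow from an explicit criterion for random lifts of a fixed weighted network, which leaves only its equality case undecided. In particular, small steps solve every solvable smooth convex problem on the five-node test network of \cite{ZY}, whereas the failure above occurs on almost every large lift of that network.
\end{abstract}

\section{Introduction}

We study a directed network whose $n$ agents cooperate to solve
\begin{equation}\label{Eq:P}
\mathop{\mathrm{minimize}}_{x\in\R^p}\ f(x)\triangleq\sum_{i=1}^n f_i(x),
\end{equation}
where the private function $f_i$ of agent $i$ is convex and has a Lipschitz gradient.

Over an undirected network, Extra \cite{Extra} solves \eqref{Eq:P} with a fixed step size. Over a directed one, subgradient-push \cite{NO} solves it with diminishing step sizes. ExtraPush \cite{ZY} and DEXTRA \cite{XK} merge the two methods. The later algorithms Push-DIGing \cite{NOS} and ADD-OPT \cite{ADD} converge with small fixed steps for strongly convex functions on any strongly connected network, but they mix two vectors per iteration where ExtraPush mixes one.

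This note is about the limits of ExtraPush itself. Zeng and Yin \cite{ZY} state a linear rate for Normalized ExtraPush when the step size lies in an interval with a \emph{positive} left endpoint. They regard that condition as only sufficient, since small steps also converged on their five-node test network. They recommend that each agent split its weight equally among itself and its out-neighbors, and they leave the convergence rate of ExtraPush open. One would like to remove the left endpoint and to cover merely convex functions, at least for these weights and on most networks.

We find out when this is possible. Our networks are random lifts of a fixed \emph{template}, a model that includes random regular digraphs as well as networks whose mixing matrix is not doubly stochastic. To a strongly connected template other than a cycle we attach an explicit number $\bar r$. If $\bar r<1$, both improvements hold on almost all large lifts, with constants independent of $n$. If $\bar r>1$, both fail on almost all large lifts, and a bounded condition number suffices to rule out every step size (Theorem \ref{Thm:Main}). With the recommended weights, $\bar r>1$ whenever all out-degrees are at most four. If all out-degrees are at least five and the template itself is stable, then $\bar r<1$ (Theorem \ref{Thm:Five}).

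The closest earlier result is due to Yuan, Ying, Zhao and Sayed \cite{YYZS}. They exhibit a $5\times5$ matrix, with specially chosen nonzero entries between $0.01$ and $0.99$, for which normalized Extra diverges at every step size. They conclude that the step size ranges of the push-sum extensions of Extra can be empty. Gharesifard and Cort\'es \cite{GC} had found an eigenvalue obstruction for a related continuous-time method. What we add is that the failure is \emph{typical} at low degree under the standard weights, the exact degree at which it ends, and a matching convergence theorem.

Our analysis uses the spectra of sparse random digraphs. Upper bounds on their eigenvalues appear in \cite{BC,Coste}, the limiting law for regular digraphs in \cite{HH}, and results on the spectral edge of other models in \cite{BZ,CZ}. We need a statement for weighted lifts with unequal diagonal terms, and we prove it directly (Theorem \ref{Thm:Rate}). It is a tool here, and we claim no priority for it. Its proof rests on strong convergence \cite{BC}, the polynomial method of \cite{CGTV}, and Poisson limits of traces as in \cite{Nica,CLZ}.

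Section 2 describes the networks and the iteration. Section 3 states the threshold. Section 4 treats a fixed network, and Section 5 proves the main results. Section 6 works out two examples, and Section 7 concludes.

\textbf{Notation:} We write $\I$ for an identity matrix, $\one$ for a vector of ones, and $\rho(\cdot)$ for the spectral radius. The norm $\|\cdot\|$ is the Frobenius norm for iterates and gradients, and the operator norm for matrices acting on them. Out-degrees do not count the agent itself. The constant $C$ may change from line to line. An event holds \emph{with high probability} (w.h.p.) if its probability tends to $1$ as $N\to\infty$ with the template fixed.

\section{Problem Reformulation}

\subsection{Network}

A \emph{template} $\mathcal B$ is a directed multigraph with nodes $1,\dots,m$ and arc set $E$; loops are allowed. The arc $e$ goes from $e^-$ to $e^+$, and $k_j$ arcs leave node $j$. Node $j$ retains a weight $a_j>0$ and sends a weight $\omega_e>0$ along each of these arcs, where $a_j+\sum_{e^-=j}\omega_e=1$. The \emph{out-degree weights} recommended in \cite{ZY} are
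\[
a_j=\omega_e=\frac1{k_j+1}\qquad(e^-=j).
\]

\begin{Assump}\label{As:B}
The template is strongly connected and is not a cycle, that is, $|E|>m$.
\end{Assump}

The \emph{random $N$-lift} \cite{AL} has $N$ agents of each type $j$, so $n=mN$. Every arc $e$ is replaced by a uniformly random matching from the agents of type $e^-$ to those of type $e^+$. The mixing matrix is
\[
A_N\triangleq\diag(a)\otimes\I_N+\sum_{e\in E}\omega_eJ_e\otimes U_e ,
\]
where $J_e$ is the matrix unit in position $(e^+,e^-)$ and the $U_e$ are independent uniform $N\times N$ permutation matrices. It is column stochastic, and $A_1$ is the mixing matrix of the template. One node with $k$ loops gives the permutation model of a random $k$-regular digraph.

For the mixing matrix $A$ of a strongly connected network, let $\phi$ be its stationary distribution and let $D\triangleq n\,\diag(\phi)$. We put $D_t\triangleq\diag(A^t\one)$ for ExtraPush and $D_t\triangleq D$ for Normalized ExtraPush.

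\begin{Prop}\label{Prop:Lift}
Under Assumption \ref{As:B}, the lift is strongly connected w.h.p. When it is, there are $C_0$ and $\gamma\in(0,1)$, depending only on the template, such that
\begin{equation}\label{Eq:Dt}
\|D\|\le C_0,\qquad\|D_t^{-1}\|\le C_0,\qquad\|D_t-D\|\le C_0\gamma^t\qquad(t\ge0).
\end{equation}
\end{Prop}

\begin{proof}
Relabel the agents so that $U_e=\I$ along a spanning tree. The other $|E|-m+1\ge2$ permutations remain independent and uniform, so they generate a transitive group w.h.p.\ \cite{Dixon}. The lift is then weakly connected. Each of its arcs lies on a closed directed walk, obtained by repeating a closed walk of the template until its lift closes. Hence it is strongly connected. Finally, $D$ and $D_t$ are the matrices of the template tensored with $\I_N$, and $A_1$ is primitive with a positive diagonal. This gives \eqref{Eq:Dt}.
\end{proof}

\subsection{ExtraPush Given in the Matrix Notation}

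Let $\x\in\R^{n\times p}$ have the local copies $x_{(i)}^T$ as rows, and let $\gf(\x)$ have the rows $\nabla f_i(x_{(i)})^T$. With step size $\alpha>0$, any $\z^0$, and $\y^0=0$, both algorithms read
\begin{equation}\label{Eq:Iter}
\x^t=D_t^{-1}\z^t,\qquad \z^{t+1}=A\z^t-\alpha\gf(\x^t)-\y^t,\qquad \y^{t+1}=\y^t+\tfrac12(\I-A)\z^t .
\end{equation}
Eliminating $\y^t$ gives the two-step form in \cite{ZY}. We say that a run \emph{diverges exponentially} if $\limsup_t\|\x^t\|^{1/t}>1$.

Suppose $p=1$ and $\nabla f_i(x)=q_ix+\nabla f_i(0)$. Then step $t$ multiplies the state $(\z^t,\y^t+\alpha\gf(0))$ by $M(A,\alpha\,\diag(q)D_t^{-1})$, where
\[
M(A,H)\triangleq\begin{pmatrix}A-H&-\I\\ \frac12(\I-A)&\I\end{pmatrix}.
\]
By block elimination, $\zeta\I-M(A,H)$ is invertible if and only if
\begin{equation}\label{Eq:T}
T(\zeta)\triangleq(\zeta^2-\zeta+\tfrac12)\I+(\zeta-1)H-(\zeta-\tfrac12)A
\end{equation}
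is invertible. This also holds for bounded operators, and for matrices the two determinants are equal. If $H=h\I$, then $T(\zeta)=(\zeta-\frac12)(\lambda_h(\zeta)\I-A)$ with
\[
\lambda_h(\zeta)\triangleq\frac{\zeta^2-\zeta+\frac12+h(\zeta-1)}{\zeta-\frac12}.
\]

\section{The Threshold}

\subsection{A Criterion for General Weights}

For $\h\in\R^m$ and $|\zeta|>\frac12$, define
\begin{equation}\label{Eq:K}
F_e(\zeta)\triangleq\frac{\omega_e}{\lambda_{h_j}(\zeta)-a_j}\quad(j=e^-),\qquad
K_\h(\zeta)\triangleq\sum_{e\in E}|F_e(\zeta)|^2J_e .
\end{equation}
No $F_e$ vanishes there, so $K_\h(\zeta)$ is an irreducible nonnegative $m\times m$ matrix. At a pole of some $F_e$ we set $\rho(K_\h(\zeta))=\infty$. Since every arc lies on a cycle, $\rho(K_\h(\zeta))$ is then continuous with values in $(0,\infty]$. It tends to $0$ as $\zeta\to\infty$. Let
\[
r(\h)\triangleq\max\Big(\{\tfrac12\}\cup\{|\zeta|:\ |\zeta|>\tfrac12,\ \rho(K_\h(\zeta))\ge1\}\Big).
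\]
For $a\in[0,1)$, the zeros of $\lambda_0(\zeta)-a$ are complex conjugates with $|\zeta|^2=(1+a)/2$. In particular $r(\mathbf 0)>\frac12$.

Let $r_{\mathcal B}$ be the spectral radius of $M(A_1,0)$ on the invariant subspace of pairs $(z,y)$ with $\one^Tz=\one^Ty=0$; we set $r_{\mathcal B}=0$ if $m=1$. We call the template \emph{stable} if $r_{\mathcal B}<1$, and we put
\[
\bar r\triangleq\max\{r_{\mathcal B},\,r(\mathbf 0)\}.
\]
Given a minimizer $x^*$ of $f$, let $\x^*\triangleq\one x^{*T}$ and $\Delta\triangleq\|\z^0\|^2+\|\x^*\|^2+\alpha^2\|\gf(\x^*)\|^2$. Let $\bar z^t\in\R^p$ be the mean of the rows of $\z^t$, and let $\bar\z^t\triangleq\one(\bar z^t)^T$.

\begin{Thm}\label{Thm:Main}
Under Assumption \ref{As:B}, the following hold for ExtraPush and for Normalized ExtraPush.
\begin{enumerate}
\item[(i)] Let $\bar r<1$. There are $c,C>0$, depending only on the template, such that w.h.p.\ the lift has the following property. For all convex $f_i$ with $L$-Lipschitz gradients whose sum has a minimizer $x^*$, all $\z^0$, and all $0<\alpha\le c/L$, the agents converge to a common minimizer and
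\begin{equation}\label{Eq:Sum}
\sum_{t=0}^\infty\Big(\alpha\big(f(\bar z^t)-f(x^*)\big)+\|\x^t-\bar\z^t\|^2\Big)\le C\Delta .
\end{equation}
If each $f_i$ is also $\mu$-strongly convex, then
\begin{equation}\label{Eq:Lin}
\|\x^t-\x^*\|^2\le C\Delta\,(1+c\alpha\mu)^{-t}.
\end{equation}
\item[(ii)] Let $\bar r>1$. There is $\kappa_0$, depending only on the template, such that for each $\kappa>\kappa_0$ there is a diagonal $4\times4$ matrix $Q\succ0$ of condition number $\kappa$ for which w.h.p.\ the lift has the following two properties.
\begin{enumerate}
\item[(a)] For every $\alpha>0$, the run with
\begin{equation}\label{Eq:LS}
f_i(x)=\frac{n\phi_i}2(x-b_{(i)})^TQ(x-b_{(i)})
\end{equation}
diverges exponentially for Lebesgue almost every $(\z^0,b_{(1)},\dots,b_{(n)})$.
\item[(b)] There is $c'>0$, depending on the lift, such that for all $f_i$ with $L$-Lipschitz gradients and all $0<\alpha\le c'/L$, the run diverges exponentially from a nonempty open set of points $\z^0$.
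\end{enumerate}
\end{enumerate}
\end{Thm}

By convexity, \eqref{Eq:Sum} gives the rate $O(1/t)$ for the objective error and the squared disagreement of the running averages. For $\alpha=c/L$, \eqref{Eq:Lin} gives accuracy $\varepsilon\Delta$ in $O((L/\mu)\log(1/\varepsilon))$ iterations, whatever the number of agents. In (ii), the step size may be tuned with full knowledge of the network. The factors $n\phi_i$ in \eqref{Eq:LS} depend only on the type of $i$, and they equal $1$ on a regular digraph.

\subsection{Out-Degree Weights}

\begin{Thm}\label{Thm:Five}
Let Assumption \ref{As:B} hold, and let the template carry the out-degree weights.
\begin{enumerate}
\item[(i)] If $k_j\ge5$ for all $j$, then $r(\mathbf0)<1$. Hence Theorem \ref{Thm:Main}(i) applies if the template is stable.
\item[(ii)] If $k_j\le4$ for all $j$, then $r(\h)>1$ for all $\h\in[0,\frac1{40}]^m$, and Theorem \ref{Thm:Main}(ii) holds with $\kappa_0=80$.
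\end{enumerate}
\end{Thm}

A one-node template is always stable. Thus, for random $k$-regular digraphs, the two cases cover every $k\ge2$. Both theorems are proved at the end of Section 5.

\section{Preliminary Analysis on a Fixed Network}

In this section, $A$ is the column-stochastic matrix of a strongly connected network and has a positive diagonal. We reduce both convergence and divergence to properties of $M$. The first proof is a small-gain argument in the spirit of \cite{NOS}.

\begin{Thm}\label{Thm:Conv}
Suppose that \eqref{Eq:Dt} holds, and that $\|M(A,0)^ts\|\le C_0\gamma^t\|s\|$ for all $t\ge0$ and all $s=(z,y)$ with $\one^Tz=\one^Ty=0$. Then the network has the property in Theorem \ref{Thm:Main}(i), with $c$ and $C$ depending only on $C_0$ and $\gamma$.
\end{Thm}

\begin{proof}
We allow $\mu=0$ and treat both cases together. Let
\[
\g^t\triangleq\gf(\x^t)-\gf(\x^*),\quad \dd^t\triangleq\x^t-\bar\z^t,\quad
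u_t\triangleq\|\bar\z^t-\x^*\|^2,\quad v_t\triangleq\langle\g^t,\x^t-\x^*\rangle .
\]
By cocoercivity, $\|\g^t\|^2\le Lv_t$. Put $\theta\triangleq1+c\alpha\mu\le1+c^2$, and take $c\le\frac14$ so small that $\theta\le1/\gamma$.

\textit{Step 1: the disagreement.} The matrix $\Pi\triangleq\I-\phi\one^T$ commutes with $A$ and has norm at most $1+C_0$. Since $\one^T\y^t=0$ and $\one^T\gf(\x^*)=0$, both blocks of $\s^t\triangleq(\Pi\z^t,\y^t+\alpha\gf(\x^*))$ have zero column sums, and
\[
\s^{t+1}=M(A,0)\s^t-(\alpha\Pi\g^t,0).
\]
Moreover, $\dd^t=D_t^{-1}\big(\Pi\z^t+(D-D_t)\bar\z^t\big)$. Therefore
\[
\|\dd^t\|\le C\gamma^t(\sqrt\Delta+\sqrt{u_t})+C\alpha\sum_{l<t}\gamma^{t-1-l}\|\g^l\| .
\]
Multiplying by $\theta^{t/2}$ and applying Young's convolution inequality, we get
\begin{equation}\label{Eq:Gain}
\sum_{t\le t'}\theta^t\|\dd^t\|^2\le C_1\Big(\Delta+\sum_{t\le t'}\gamma^tu_t+\alpha^2L\sum_{t\le t'}\theta^tv_t\Big)
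\end{equation}
for all $t'$, where $C_1$ depends only on $C_0$ and $\gamma$.

\textit{Step 2: the mean.} We have $\bar\z^{t+1}=\bar\z^t-\frac\alpha n\one\one^T\g^t$. As $\alpha L\le\frac12$,
\begin{equation}\label{Eq:Fejer}
u_{t+1}\le u_t-2\alpha v_t+2\alpha\|\g^t\|\|\dd^t\|+\alpha^2\|\g^t\|^2\le u_t-\alpha v_t+\|\dd^t\|^2 .
\end{equation}
Since $v_t\ge\mu\|\x^t-\x^*\|^2\ge\mu(u_t/2-\|\dd^t\|^2)$, it follows that $u_{t+1}\le(1-\frac{\alpha\mu}4)u_t-\frac\alpha2v_t+2\|\dd^t\|^2$. Hence
\[
\theta^{t+1}u_{t+1}\le\theta^tu_t-\tfrac\alpha2\theta^tv_t+4\theta^t\|\dd^t\|^2 .
\]
Require also $5C_1c\le\frac14$. Summing over $t\le t'$ and using \eqref{Eq:Gain} gives
\begin{equation}\label{Eq:Energy}
\theta^{t'+1}u_{t'+1}+\sum_{t\le t'}\theta^t\big(\tfrac\alpha4v_t+\|\dd^t\|^2\big)\le C\Delta+C\sum_{t\le t'}\gamma^tu_t .
\end{equation}
The discrete Gr\"onwall inequality yields $u_t\le C\Delta$ for all $t$. So the left side of \eqref{Eq:Energy} is at most $C\Delta$, which proves \eqref{Eq:Lin}.

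\textit{Step 3: the objective.} The function $G(\x)\triangleq\sum_if_i(x_{(i)})-f(x^*)-\langle\gf(\x^*),\x-\x^*\rangle$ is convex and $L$-smooth, with $G(\x^*)=0$ and $\nabla G(\x^t)=\g^t$. Thus $G(\x^t)\le v_t$ and
\[
f(\bar z^t)-f(x^*)=G(\bar\z^t)\le G(\x^t)+\|\g^t\|\|\dd^t\|+\tfrac L2\|\dd^t\|^2\le\tfrac32v_t+L\|\dd^t\|^2 .
\]
This proves \eqref{Eq:Sum}. The bounded sequence $\bar z^t$ therefore has a cluster point that minimizes $f$. Taking this point as $x^*$ in \eqref{Eq:Fejer} and using $\sum_t\|\dd^t\|^2<\infty$, we obtain $u_t\to0$ and $\x^t\to\x^*$.
\end{proof}

\begin{Thm}\label{Thm:Div}
Let $h_0\in(0,1]$, and suppose that $\rho(M(A,h\I))>1$ for all $h\in[0,h_0]$. Let $\kappa>2/h_0$. Then, for all but countably many $\tau\in(1,\sqrt{\kappa h_0/2})$, the network has properties (a) and (b) of Theorem \ref{Thm:Main}(ii) with $Q=\diag(1,\tau,\kappa/\tau,\kappa)$.
\end{Thm}

\begin{proof}
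We use a standard cone argument. Let $M$ be a real matrix with $\rho(M)>1$. Split $s=s_++s_-$ along its generalized eigenspaces of modulus $>1$ and $\le1$. There are Euclidean norms $|\cdot|$ on these two spaces and numbers $\rho_+>\rho_->1$ with $|Ms_+|\ge\rho_+|s_+|$ and $|Ms_-|\le\rho_-|s_-|$. Fix $\Gamma>0$, and suppose that $\|s^{t+1}-Ms^t\|\le\varepsilon\|s^t\|$, where $\varepsilon$ is small in terms of $M$ and $\Gamma$. Then the sequence cannot leave the cone $|s_-|<\Gamma|s_+|$, and inside it $|s^t_+|$ grows by a factor of at least $(\rho_++\rho_-)/2$ per step. The same holds, with the same $\varepsilon$, for states with several columns.

(a) The set $\mathcal H$ of all $h>0$ for which some $M(A,hDD_t^{-1})$ is singular is countable, because by \eqref{Eq:T} the determinant is $\det(\frac12(\I+A)-hDD_t^{-1})$. Take $\tau$ that is not a ratio of two elements of $\mathcal H$. The four coordinates in \eqref{Eq:LS} evolve separately under the matrices $M(A,hDD_t^{-1})$, with $h=\alpha$, $\alpha\tau$, $\alpha\kappa/\tau$ and $\alpha\kappa$.

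If $\alpha\tau\le h_0$, the first two values of $h$ lie in $[0,h_0]$. Otherwise the last two exceed $\kappa h_0/\tau^2>2$, and $M(A,h\I)$ has the eigenvalue $1-h<-1$ since $T(1-h)\phi=0$. In both cases some coordinate has $h\notin\mathcal H$ and $\rho(M(A,h\I))>1$. Its transition matrices are invertible and converge to $M(A,h\I)$. Choose a state in the cone at a sufficiently late time and pull it back to time $0$. This gives an initial state that grows exponentially.

The initial states with $\limsup_t\|s^t\|^{1/t}\le1$ thus form a proper subspace. The initial state is an invertible linear function of the corresponding coordinates of $\z^0$ and of the $b_{(i)}$. Finally, if $\limsup_t\|\x^t\|^{1/t}\le1$, then the same bound holds for $\z^t$ and $\y^t$ by \eqref{Eq:Iter}. This proves (a).

(b) The state $\s^t=(\z^t,\y^t+\alpha\gf(0))$ satisfies $\|\s^{t+1}-M(A,0)\s^t\|\le\alpha L\|D_t^{-1}\|\|\s^t\|$. A left eigenvector $(l_1,l_2)$ of $M(A,0)$ with eigenvalue $\zeta$, $|\zeta|>1$, has $l_1=(1-\zeta)l_2$, so $l_1\ne0$. Hence some real vector $(z,0)$ lies in the cone for a suitable $\Gamma$. Choose $c'$ with $c'\sup_t\|D_t^{-1}\|\le\varepsilon$. If $\z^0$ is near a sufficiently large multiple of $z\one_p^T$, then $\s^0$ lies in the cone and the run diverges exponentially.
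\end{proof}

\section{Convergence and Divergence on Random Lifts}

Fix $\h\in\R^m$. The matrix $M(A_N,\diag(\h)\otimes\I_N)$ preserves the two orthogonal subspaces $\R^{2m}\otimes\one$ and $\R^{2m}\otimes\one^\perp$. On the first, it acts as the matrix of the template. Let $M_N^\circ$ be its restriction to the second. For quadratic objectives whose curvature depends only on the type, $M_N^\circ$ governs the differences between agents of the same type.

\begin{Thm}\label{Thm:Rate}
Let Assumption \ref{As:B} hold, and suppose that $r\triangleq r(\h)>\frac12$. Then $\rho(M_N^\circ)\to r$ in probability. Moreover, for each $R>r$ there is $C$, independent of $N$, such that w.h.p.\ $\|(M_N^\circ)^t\|\le CR^t$ for all $t\ge0$.
\end{Thm}

Since $M_N^\circ$ need not be normal, norm estimates do not bound its spectral radius from below. We show instead that the trace of a power of order $\log N$ fluctuates more than a smaller spectral radius would allow.

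We first introduce some notation. A \emph{polynomial} is a finite sum $P=\sum_wP_w\,w$ over reduced words $w$ in the free group with generators $u_e$, $e\in E$, where $P_w\in\R^{2m\times2m}$. Its degree is the largest length of a word in it. Let $P^{(N)}$ be its value at $u_e=U_e|_{\one^\perp}$, and let $P^{(\infty)}$ be its value in the left regular representation. Let $\|P\|_*$ be the supremum of its norm over all unitary substitutions. We use two published facts.
\begin{enumerate}
\item[(F1)] For every polynomial $P$ and every $\varepsilon>0$, w.h.p.\ $\|P^{(N)}\|\le\|P^{(\infty)}\|+\varepsilon$ (\cite{BC}; see also \cite[Theorem 3.9]{CGTV}).
\item[(F2)] In the regular representation, a scalar combination $\sum_wc_w\,w$ of distinct reduced words of length $\ell$ has norm at most $(\ell+1)(\sum_w|c_w|^2)^{1/2}$ \cite{Haagerup}.
\end{enumerate}
Let $\fix(w)$ count the fixed points of the permutation obtained by substituting the $U_e$ in $w$. Writing $\emptyset$ for the empty word, put
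\[
\tau_N(P)\triangleq\Tr P^{(N)}-(N-1)\Tr P_\emptyset=\sum_{w\ne\emptyset}(\Tr P_w)(\fix(w)-1).
\]
Then $|\tau_N(P)|\le4mN\|P\|_*$. So $\tau_N$ extends to $\|\cdot\|_*$-limits of polynomials, and it depends only on $P^{(N)}$ and $P^{(\infty)}$. We apply this to
\[
X\triangleq M\Big(\diag(a)+\sum_e\omega_eJ_eu_e,\ \diag(\h)\Big),\qquad X^{(N)}=M_N^\circ .
\]
As $X$ contains no inverse generators,
\[
S_{N,t}\triangleq\tau_N(X^t)=\Tr(M_N^\circ)^t-(N-1)\Tr X_\emptyset^t .
\]
By continuity, $\rho(K_\h(\zeta))\le1$ for $|\zeta|\ge r$, with equality at some $\zeta_0$ of modulus $r$. By \eqref{Eq:T}, any eigenvalue of $X_\emptyset$ other than $\frac12$ is a pole of some $F_e$. Hence $\rho(X_\emptyset)<r$.

For a directed walk $w=(e_1,\dots,e_\ell)$ of the template, put $|w|\triangleq\ell$ and $F_w\triangleq\prod_iF_{e_i}$, and identify $w$ with the word $u_{e_\ell}\cdots u_{e_1}$. A closed walk is \emph{primitive} if it is not a repetition of a shorter one. The letter $\pi$ ranges over primitive closed walks, one from each rotation class. For $d\ge1$, expand at infinity
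\[
-\log\big(1-F_\pi(\zeta)^d\big)=\sum_{t}\beta_t(\pi,d)\,\zeta^{-t}.
\]
The coefficients are real, and they vanish for $t<d|\pi|$. With independent Poisson variables $\xi_{\pi,d}$ of mean $1/d$, define the finite sum
\begin{equation}\label{Eq:Y}
Y_t\triangleq t\sum_{\pi,d}\beta_t(\pi,d)\,\big(\xi_{\pi,d}-1_{\{d=1\}}\big),\qquad
\sigma_t^2\triangleq\mathrm{Var}\,Y_t=t^2\sum_{\pi,d}\frac{\beta_t(\pi,d)^2}d .
\end{equation}
The proof of Theorem \ref{Thm:Rate} takes four lemmas.

\begin{Lemm}\label{Lem:Poisson}
For each fixed $t\ge1$, $S_{N,t}\to Y_t$ in distribution.
\end{Lemm}

\begin{proof}
Let $W\triangleq\sum_eF_e(\zeta)J_eu_e$. For $X$, the expression \eqref{Eq:T} factors as
\begin{equation}\label{Eq:Factor}
T(\zeta)=(\I-W)\,(\zeta-\tfrac12)\,\diag\big(\lambda_{h_j}(\zeta)-a_j\big).
\end{equation}
Thus $\det(\zeta\I-M_N^\circ)=\det(\zeta\I-X_\emptyset)^{N-1}\det(\I-W^{(N)})$. Taking logarithms for large $|\zeta|$ gives
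\[
\sum_{t\ge1}\frac{S_{N,t}}{t}\zeta^{-t}=\sum_{w\text{ closed}}\frac{F_w}{|w|}(\fix(w)-1)=\sum_\pi\sum_{l\ge1}\frac{F_\pi^l}l(\fix(\pi^l)-1).
\]
Here $\fix(\pi^l)=\sum_{d|l}d\,\xi^N_{\pi,d}$, where $\xi^N_{\pi,d}$ counts the $d$-cycles of the permutation given by $\pi$. Hence $S_{N,t}$ is the sum \eqref{Eq:Y} with $\xi^N$ in place of $\xi$.

It remains to apply the usual count of short cycles (cf.\ \cite{Nica}). A $d$-cycle of $\pi$ is a primitive closed walk of the lift lying over $\pi^d$. If it is not a simple cycle, it spans a subgraph with more arcs than vertices. The expected number of such subgraphs of bounded size is $O(1/N)$. A simple cycle over $\pi^d$ has $(1+o(1))N^{d|\pi|}/d$ possible positions. A vertex-disjoint family of such cycles of bounded total length $\ell$ is present with probability $(1+o(1))N^{-\ell}$, while overlapping families contribute $O(1/N)$ in total. So the joint factorial moments of the counts of simple cycles converge to those of the $\xi_{\pi,d}$.
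\end{proof}

The next lemma applies the polynomial method of \cite{CGTV} to products of traces.

\begin{Lemm}\label{Lem:Poly}
Let $P_1,\dots,P_j$ be polynomials of degree at most $q$, where $q\ge1$. Then $\Phi_N\triangleq\Ex\prod_i\tau_N(P_i)$ has a limit $\Phi_\infty$, and
\[
|\Phi_\infty|+N|\Phi_N-\Phi_\infty|\le C_j\,q^{4j+4}\prod_i\|P_i\|_*\qquad(N\ge2),
\]
where $C_j$ depends only on $j$, $m$ and $|E|$.
\end{Lemm}

\begin{proof}
Normalize $\|P_i\|_*=1$. Take at most $j$ nonempty reduced words of length at most $q$, and a fixed point of each. Their trajectories form a labelled graph with $v$ vertices and $m_e$ arcs of label $e$. Every component contains a cycle, because the words are reduced and nonempty. So $v\le\sum_em_e\le jq$. For $N\ge jq$, each pattern of trajectories contributes $(N)_v/\prod_e(N)_{m_e}$ to the expected product of the numbers of fixed points, where $(N)_v$ is the falling factorial. Consequently,
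\[
\Phi_N=\frac{\psi(1/N)}{\Theta(1/N)},\qquad\Theta(x)\triangleq\prod_{0\le i<jq}(1-ix)^{|E|},
\]
where $\psi$ is a real polynomial in one variable of degree at most $(|E|+1)jq$. Thus $\Phi_\infty=\psi(0)$.

Let $s\triangleq(|E|+2)jq$, $N_0\triangleq2s^2$ and $\Psi(x)\triangleq x^j\psi(x)$. Then $\deg\Psi\le s$, and $|\Psi(1/N)|\le(4m)^j$ for $N\ge N_0$. In the supremum norm on $[0,1/N_0]$, Markov's inequality for polynomials gives $\|\Psi'\|\le N_0^2\|\Psi\|$. Every point of this interval is within $1/(2N_0^2)$ of some $1/N$ with $N\ge N_0$. Hence $\|\Psi\|\le2(4m)^j$, and then $\|\Psi^{(i)}\|\le2(4m)^jN_0^{2i}$ for all $i$. By Taylor's theorem,
\[
|\psi(0)|\le C_jN_0^{2j},\qquad|\psi(x)-\psi(0)|\le C_jN_0^{2j+2}x\qquad(0\le x\le1/N_0).
\]
On the same interval, $0\le1-\Theta(x)\le s^2x\le\frac12$. This proves the claim for $N\ge N_0$. For $N<N_0$, it follows from the bound on $\psi(0)$ and from $|\Phi_N|\le(4mN_0)^j$.
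\end{proof}

\begin{Lemm}\label{Lem:Trunc}
Let $R>r$. There are events $\Omega_N$ that hold w.h.p., and real random variables $Z_{N,t}$, with the following properties. On $\Omega_N$, we have $\|(M_N^\circ)^t\|\le CR^t$ and $Z_{N,t}=S_{N,t}$ for all $t\ge1$. For all $j,t\ge1$ and $N\ge2$,
\begin{equation}\label{Eq:Transfer}
|\Ex Y_t^j|+N\,|\Ex Z_{N,t}^j-\Ex Y_t^j|\le C_jR^{jt}.
\end{equation}
The constants do not depend on $N$ or $t$.
\end{Lemm}

\begin{proof}
Let $|\zeta|>r$. The $(i,i')$ entry of $W^\ell$ is $\sum_wF_w\,w$, summed over the walks of length $\ell$ from $i'$ to $i$. By (F2), its norm in the regular representation is at most $(\ell+1)\big(K_\h(\zeta)^\ell\big)_{ii'}^{1/2}$. As $\rho(K_\h(\zeta))<1$, the series $\sum_\ell W^\ell$ converges there. By \eqref{Eq:Factor}, $\rho(X^{(\infty)})\le r$.

Fix $r<R_1<R_2<R$, and choose $\nu\ge1$ with $\|(X^{(\infty)})^\nu\|<R_1^\nu$. Let $\Omega_N$ be the event $\|(M_N^\circ)^\nu\|\le R_1^\nu$. It holds w.h.p.\ by (F1). Since $\|M_N^\circ\|\le\|X\|_*$, it implies the bound on all powers.

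Take a smooth $\chi:\R\to[0,1]$ that equals $1$ on $[0,R_1^{2\nu}]$ and has compact support in $(-\infty,R_2^{2\nu})$. Put
\[
B\triangleq X^\nu\chi\big((X^\nu)^*X^\nu\big),\qquad\text{so that }\|B\|_*<R_2^\nu .
\]
For $t=\nu l+l'$ with $0\le l'<\nu$, define $Z_{N,t}\triangleq\tau_N(X^{l'}B^l)$. The elements $B$ and $X^\nu$ agree in the regular representation, and on $\Omega_N$ they agree at the permutations as well. So $Z_{N,t}=S_{N,t}$ on $\Omega_N$.

By Jackson's theorem, real polynomials of degree $2^i$ approximate $\chi$ on $[0,\|X\|_*^{2\nu}]$ with an error that decays faster than any power of $2^{-i}$. Using them in place of $\chi$ gives polynomials $B_i\to B$, with $\|B_i\|_*\le R_2^\nu$ for all $i\ge i_0$, say. We have
\[
X^{l'}B^l=X^{l'}B_{i_0}^l+\sum_{i>i_0}X^{l'}\big(B_i^l-B_{i-1}^l\big).
\]
The term of index $i\ge i_0$ has degree at most $Ct2^i$ and norm at most $C_jt2^{-(4j+5)i}R_2^t$. Expand $Z_{N,t}^j$ and apply Lemma \ref{Lem:Poly} to each product. The resulting bounds are summable. Hence $\Ex Z_{N,t}^j$ has a limit $y_{j,t}$, and
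\[
|y_{j,t}|+N|\Ex Z_{N,t}^j-y_{j,t}|\le C_jt^{5j+4}R_2^{jt}\le C_j'R^{jt}.
\]
For fixed $t$, $Z_{N,t}\to Y_t$ in distribution by Lemma \ref{Lem:Poisson}, and each moment of $Z_{N,t}$ is bounded in $N$. Therefore $y_{j,t}=\Ex Y_t^j$.
\end{proof}

\begin{Lemm}\label{Lem:Var}
There are $r_1\in(\rho(X_\emptyset),r)$, a constant $C$ and an integer $b$ such that:
\begin{enumerate}
\item[(i)] $|\beta_t(\pi,d)|\le Cr_1^t$ for all $t$, $\pi$ and $d$;
\item[(ii)] for every large multiple $\ell$ of the period of $K_\h(\zeta_0)$, some $t\in[\ell,b\ell]$ has $\sigma_t\ge r^t/(4b\sqrt\ell)$.
\end{enumerate}
\end{Lemm}

\begin{proof}
Let $w$ be a simple cycle of the template, and let $|\zeta|=r$. Then $|F_w(\zeta)|^{2/|w|}$ is the spectral radius of the matrix obtained by keeping only the arcs of $w$ in \eqref{Eq:K}. By Assumption \ref{As:B}, at least one arc is dropped. The Perron--Frobenius theorem gives $|F_w(\zeta)|^{2/|w|}<\rho(K_\h(\zeta))\le1$. There are finitely many simple cycles, and every closed walk decomposes into them. By continuity and the maximum principle, there are $r_1\in(\rho(X_\emptyset),r)$ and $\eta<1$ with
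\[
|F_w(\zeta)|\le\eta^{|w|}\qquad\text{for all closed walks $w$ and all }|\zeta|\ge r_1 .
\]
Cauchy's estimate on $|\zeta|=r_1$ now proves (i).

For (ii), write $K=K_\h(\zeta_0)$. The trace of $K^\ell$ is the sum of $|F_w(\zeta_0)|^2$ over the closed walks of length $\ell$. Since $\rho(K)=1$, this trace tends to the period of $K$ along the multiples of the period. The walks that are not primitive contribute at most $\eta^\ell\sum_{1\le\ell'\le\ell/2}\Tr K^{\ell'}\le m\ell\eta^\ell$. Each $\pi$ of length $\ell$ has $\ell$ rotations, and $\log(1-F_\pi(\zeta_0))=-(1+O(\eta^\ell))F_\pi(\zeta_0)$. For large $\ell$, Minkowski's inequality therefore gives
\[
\frac1{2\sqrt\ell}\le\Big(\sum_{|\pi|=\ell}\big|\log(1-F_\pi(\zeta_0))\big|^2\Big)^{1/2}
\le\sum_{t\ge\ell}r^{-t}\Big(\sum_{|\pi|=\ell}\beta_t(\pi,1)^2\Big)^{1/2}.
\]
Choose $b$ with $|E|^{1/2}(r_1/r)^b<1$. By (i), the terms with $t>b\ell$ sum to at most $C|E|^{\ell/2}(r_1/r)^{b\ell}$, which is below $1/(4\sqrt\ell)$ for large $\ell$. So some term with $t\in[\ell,b\ell]$ is at least $1/(4b\ell^{3/2})$. By \eqref{Eq:Y}, that term is at most $r^{-t}\sigma_t/\ell$.
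\end{proof}

\begin{proof}[Proof (for Theorem \ref{Thm:Rate})]
The upper bounds are in Lemma \ref{Lem:Trunc}. For the lower bound, fix $r_2\in(r_1,r)$. Let $\ell$ be the least multiple of the period with $(r_2/r)^\ell\le N^{-2}$, and take $t=t(N)$ from Lemma \ref{Lem:Var}(ii). Both $\ell$ and $t$ are of order $\log N$.

For $j\ge3$, the $j$th cumulant of $Y_t$ is $t^j\sum_{\pi,d}\beta_t(\pi,d)^j/d$. Its modulus is at most $(Ctr_1^t)^{j-2}\sigma_t^2=o(\sigma_t^j)$. Hence all moments of $(Y_t-\Ex Y_t)/\sigma_t$ converge to those of the standard normal law. By \eqref{Eq:Transfer}, the $j$th moment of $(Z_{N,t}-\Ex Y_t)/\sigma_t$ differs from that of $(Y_t-\Ex Y_t)/\sigma_t$ by at most
\[
C_j\,\ell^{j/2}(R/r)^{jt}/N .
\]
Given $j_0$, this tends to $0$ for all $j\le j_0$ if $R$ is close enough to $r$. Now let $j_0\to\infty$ and $R\downarrow r$ sufficiently slowly with $N$. We obtain variables that equal $V_N\triangleq(S_{N,t}-\Ex Y_t)/\sigma_t$ w.h.p.\ and all of whose moments converge to the normal ones. So $V_N$ converges in distribution to the standard normal law.

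If $\rho(M_N^\circ)\le r_2$, then $|S_{N,t}|\le4mNr_2^t\le4mr^t/N=o(\sigma_t)$. In that case $V_N$ lies in a deterministic interval of length $o(1)$. Since the limit law has a bounded density, this event has probability $o(1)$. As $r_2$ can be arbitrarily close to $r$, the proof is complete.
\end{proof}

\begin{proof}[Proof (for Theorem \ref{Thm:Main})]
(i) Take $\h=\mathbf0$. The space of pairs $(z,y)$ with $\one^Tz=\one^Ty=0$ is the orthogonal sum of $\R^{2m}\otimes\one^\perp$ and a copy of the corresponding space of the template. Theorem \ref{Thm:Rate} bounds the powers of $M(A_N,0)$ on the first summand, and $r_{\mathcal B}<1$ bounds them on the second. Together with Property \ref{Prop:Lift}, this shows that the hypotheses of Theorem \ref{Thm:Conv} hold w.h.p., with $C_0$ and $\gamma$ depending only on the template.

(ii) By \eqref{Eq:T}, $\rho(M(A,h\I))$ is the largest modulus of a root of $\zeta^2-\zeta+\frac12+h(\zeta-1)-\lambda(\zeta-\frac12)$, as $\lambda$ ranges over the eigenvalues of $A$. The largest root modulus is uniformly continuous on the compact set $|\lambda|\le1$, $0\le h\le1$. Hence
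\begin{equation}\label{Eq:Equi}
\text{the maps }h\mapsto\rho(M(A,h\I)),\ A\text{ column stochastic, are equicontinuous on }[0,1].
\end{equation}
By Theorem \ref{Thm:Rate} and the definition of $r_{\mathcal B}$, w.h.p.\ $\rho(M(A_N,0))\ge(1+\bar r)/2$. So the hypothesis of Theorem \ref{Thm:Div} holds w.h.p.\ with an $h_0$ that depends only on $\bar r$. Set $\kappa_0=2/h_0$. There are only countably many lifts, so one value of $\tau$ serves for all of them.
\end{proof}

One more computation is needed for Theorem \ref{Thm:Five}.

\begin{Lemm}\label{Lem:Dist}
For $a\in[0,1)$,
\[
\min_{|\zeta|\ge1}|\lambda_0(\zeta)-a|^2=\frac{(1-a)^2}{k^*(a)},\qquad
k^*(a)\triangleq\frac1{1-a}\bigg(2-a+\sqrt{\frac{5-3a}{1+a}}\bigg).
\]
\end{Lemm}

\begin{proof}
The zeros of $\lambda_0-a$ lie in the open unit disk. By the maximum principle for $1/(\lambda_0-a)$, it suffices to consider $|\zeta|=1$. With $u=2\zeta-1$, we have $\lambda_0=(u+u^{-1})/2$. The number $v=|u|^2$ ranges over $[1,9]$, and $|u+1|=2$ gives $\mathrm{Re}\,u=(3-v)/2$. Then $|\lambda_0|^2=\frac v2-2+\frac5{2v}$ and $\mathrm{Re}\,\lambda_0=\frac14(2-v+\frac3v)$, so
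\[
|\lambda_0-a|^2=\frac{(1+a)v}2+\frac{5-3a}{2v}-(1+a)(2-a).
\]
The minimum is attained at $v=\sqrt{(5-3a)/(1+a)}\in(1,\sqrt5]$ and equals $\sqrt{(1+a)(5-3a)}-(1+a)(2-a)$. The identity $(1+a)(5-3a)-(1+a)^2(2-a)^2=(1+a)(1-a)^3$ gives the stated form.
\end{proof}

\begin{proof}[Proof (for Theorem \ref{Thm:Five})]
Fix $j$, and write $k=k_j$ and $a=1/(k+1)$. The $j$th column sum of $K_\h(\zeta)$ is
\begin{equation}\label{Eq:Col}
\frac{(1-a)^2/k}{|\lambda_{h_j}(\zeta)-a|^2}=\frac{a-a^2}{|\lambda_{h_j}(\zeta)-a|^2}.
\end{equation}
The spectral radius lies between the smallest and the largest column sum.

(i) For $\h=\mathbf0$ and $|\zeta|\ge1$, Lemma \ref{Lem:Dist} bounds \eqref{Eq:Col} by $k^*(a)/k$. Since $k(1-a)=k-1+a$, the inequality $k>k^*(a)$ is equivalent to $k-3+2a>\sqrt{(5-3a)/(1+a)}$. For $k\ge5$, the left side is at least $7/3>\sqrt5$. So all column sums are below $1$ on $|\zeta|\ge1$, and $r(\mathbf0)<1$.

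(ii) Let $\zeta_1\triangleq(3+\mathrm i\sqrt7)/4$. Then $|\zeta_1|=1$ and $\zeta_1^2=\frac32\zeta_1-1$, which gives $\lambda_h(\zeta_1)=(\frac12+h)\zeta_1$. With $x=\frac12+h_j$, the sum \eqref{Eq:Col} exceeds $1$ at $\zeta_1$ exactly when
\[
x^2-\tfrac32ax+2a^2-a<0 .
\]
The left side is convex in each variable. At the corners of the rectangle $\frac12\le x\le\frac{21}{40}$, $\frac15\le a\le\frac12$, it takes the values $-\frac1{50}$, $-\frac3{1600}$, $-\frac18$ and $-\frac{189}{1600}$. Hence $\rho(K_\h(\zeta_1))>1$ for all $\h\in[0,\frac1{40}]^m$, and $r(\h)>1$ by continuity.

By Theorem \ref{Thm:Rate} and \eqref{Eq:Equi}, every point of $[0,\frac1{40}]$ has a fixed neighborhood throughout which $\rho(M(A_N,h\I))>1$ w.h.p. Finitely many of these cover the interval. So Theorem \ref{Thm:Div} applies w.h.p.\ with $h_0=\frac1{40}$, which gives $\kappa_0=80$.
\end{proof}

\section{Examples}

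\subsection{The Five-Node Test Network}

The experiments of \cite{ZY} use the out-degree weights
\[
A_1=\begin{pmatrix}
1/4&1/4&0&1/2&0\\ 1/4&1/4&0&0&1/3\\ 1/4&0&1/2&0&1/3\\ 0&1/4&0&1/2&0\\ 1/4&1/4&1/2&0&1/3
\end{pmatrix},\qquad
\det(\lambda\I-A_1)=\frac{(\lambda-1)(2\lambda-1)(96\lambda^3-32\lambda^2+1)}{192}.
\]
Since $96(0.45)^3>32(0.45)^2+1$, the roots of the cubic satisfy $|\lambda|^2<0.45^2<\sqrt5-2=1/k^*(0)$. Lemma \ref{Lem:Dist}, with $a=0$ and with $a=\frac12$, shows that no eigenvalue other than $1$ has the form $\lambda_0(\zeta)$ with $|\zeta|\ge1$. So this network is stable. By Theorem \ref{Thm:Conv}, small steps solve every solvable smooth convex problem on it, in agreement with the experiments.

Its out-degrees, however, are $3,3,1,1,2$. By Theorem \ref{Thm:Five}(ii), on almost every large lift, every step size fails on \eqref{Eq:LS} for a suitable $Q$ with any given condition number above $80$. Yet each agent of the lift has the same degrees, weights and push-sum scalars as the node that it copies.

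These divergent instances satisfy all four standing assumptions of \cite{ZY}. Strong connectivity, solvability, and smoothness with strong convexity are clear. The remaining assumption is that $D^{-1}(\I+A)$ has a positive definite symmetric part. With $a=\min_ja_j$, write $A=a\I+(1-a)A'$. Then $A'$ is column stochastic and fixes $\phi$, so $\|D^{-1/2}A'D^{1/2}\|\le1$ by the Schur test. Hence the symmetric part of $D^{-1/2}(\I+A)D^{1/2}$ is at least $2a\I$, as required. Thus no step size rule yields convergence from these four assumptions alone.

\subsection{Regular Digraphs with Other Weights}

Let $k\ge2$ and $A_N=a\I+\sum_{e=1}^k\omega_eU_e$. Here $K_{\mathbf0}$ is a scalar. By Lemma \ref{Lem:Dist},
\[
\bar r<1\ \text{ if }\ \sum_e\omega_e^2<\frac{(1-a)^2}{k^*(a)},\qquad\qquad
\bar r>1\ \text{ if }\ \sum_e\omega_e^2>\frac{(1-a)^2}{k^*(a)}.
\]
Since $\sum_e\omega_e^2\ge(1-a)^2/k$, equal arc weights are best, and for them the threshold is $k=k^*(a)$.

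First, $k^*(a)>4$ for every $a$. This amounts to $\sqrt{(5-3a)/(1+a)}>2-3a$. It is clear for $a\ge\frac23$, and otherwise $(2-3a)^2(1+a)\le2(2-3a)<5-3a$. So, for $k\le4$, no choice of weights shared by all agents avoids the failure.

Second, $k^*(a)>2/(1-a)$, so every self-weight $a\ge1-2/k$ leads to case (ii) of Theorem \ref{Thm:Main}. For $a=\frac12$ we have $k^*=3+2\sqrt{7/3}\in(6,7)$, and seven out-neighbors are needed. Large self-weights are suggested in \cite{ZY,XK} as a way to secure positive definiteness. On these networks they destroy convergence at small step sizes.

Finally, take the out-degree weights with $2\le k\le4$ and the averaging problem $f_i(x)=\frac12(x-b_i)^2$. The iteration matrix is $M(A_N,\alpha\I)$. By the proof of Theorem \ref{Thm:Five}, w.h.p.\ its spectral radius exceeds $1$ for all $\alpha\in(0,\frac1{40}]$. At $\alpha=\frac12$ we have $T(\zeta)=(\zeta-\frac12)(\zeta\I-A_N)$, and the iteration converges whenever the network is strongly connected. So a positive lower bound on the step size is needed even for computing an average.

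\section{Conclusion}

We have given an explicit criterion that decides, apart from the case $\bar r=1$, whether ExtraPush solves all solvable smooth convex problems on almost every large lift of a given template. For random regular digraphs with out-degree weights, five out-neighbors are necessary and sufficient. The results are asymptotic in $N$, the constant $c$ in the step size bound is not explicit, and the number $80$ has not been optimized. It remains open to find the corresponding threshold for random digraphs with independently chosen arcs, whose degrees and stationary distribution are not fixed by a template.

\end{document}
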